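# Mismatch Tolerance of Oscillator Memories at Every Size: An Obstruction for Sparse Kuramoto Networks and an Exact Criterion for Planar Dispersive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large oscillator memory must be built from devices that are not identical. We ask which bounded-degree networks of phase oscillators recall their patterns, to any prescribed accuracy, under a static mismatch whose permitted size does not shrink as the network grows. For the Kuramoto model, and for every odd coupling function, we prove that no wiring has this property. We then consider dispersive coupling functions, whose even part is of exact quadratic order at zero. A family of planar networks has the property, for patterns with small phase steps, if and only if its random walks are uniformly recurrent. Without planarity, uniform recurrence is exactly the condition for the property to hold when two networks are joined by a wire. For the honeycomb memory of Ogranovich et al. with a small phase lag $\beta\neq0$, almost the full capacity exponent and basin radius survive a mismatch of order $|\beta|$. This order is optimal for long chains. Finally, we show that the phase model of the two-state charge-density-wave oscillator is always dispersive.

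## I. Introduction

An associative memory stores patterns as attractors and recalls them from inexact cues [1]. In an oscillator network the attractors are phase-locked states, and information can be stored in the number of times the phase winds around each cycle. Ogranovich et al. [2], building on [3], studied a chain of $m$ cycles of identical Kuramoto oscillators, called a honeycomb. They showed that it has exponentially many stable states, each with a basin radius independent of $m$. They proposed to build it from charge-density-wave (CDW) devices, whose coupling they approximate by a sine.

These guarantees cover errors in the cue. Hardware also has errors in the network itself, and a design scales only if its fabrication tolerance is independent of its size. The Kuramoto honeycomb fails this test: a frequency mismatch just above $1/m$ can leave it with no phase-locked state at all. It is natural to ask whether a better wiring repairs this and, if not, what does.

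Strogatz and Mirollo [4] showed that large Kuramoto lattices with random frequencies do not lock. Their obstruction is a small cut, so it says nothing about expanders. Kopell and Ermentrout [5] and Sakaguchi, Shinomoto and Kuramoto [6] found that non-odd coupling helps synchronization. Östborn [7] obtained a size-independent locking threshold for paths, and higher dimensions have been studied by continuum approximation and simulation [8], [9]. The idea that non-odd coupling helps is due to these works. For a given finite network, see [10], [11] for the uniqueness of cohesive states with given winding numbers and [12] for locking under uncertain weights. To our knowledge, none of these works determines which wirings have a size-independent tolerance, or whether stored patterns can still be recalled.

We make four contributions, all for phase models with static mismatch. Informally, a family of networks is *scalable* if, for each accuracy, one tolerance guarantees recall of all patterns with small phase steps on all its members.

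- First, no infinite bounded-degree family is scalable for odd coupling. Expanders are not scalable for any coupling.
- Second, for dispersive coupling, a bounded-degree planar family is scalable exactly when it is uniformly recurrent. For nonplanar families the same condition characterizes scalability under joining.
- Third, a small nonzero phase lag makes the honeycomb tolerant for every cycle length $n_c\ge5$, with almost its full capacity exponent and basin radius. We determine the order of its tolerance.
- Fourth, the two-state CDW phase model is dispersive for all parameters at which the device oscillates.

Section II gives the definitions and Section III states the theorems. Section IV treats CDW devices, and Section V lists limitations. The theorems are proved in the Appendix.

## II. Preliminaries

### A. Phase Oscillator Networks with Mismatch

Networks are finite connected graphs $G=(V,E)$ with $n$ nodes and degrees at most $D$. Throughout, the designed coupling function $\Gamma$ is $2\pi$-periodic, has a Lipschitz derivative, and satisfies $\Gamma(0)=0$ and $\Gamma'(0)>0$. Let $\Lambda=\max|\Gamma'|$, and let $2\rho_\Gamma$ be the distance from $0$ to the nearest other zero of $\Gamma$. For the sine, $\rho_\Gamma=\pi/2$.

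A *realization with mismatch $\delta$* is a system
$$\dot\theta_i=\omega_i+\sum_{j\sim i}\Gamma_{ij}(\theta_j-\theta_i),\tag{1}$$
where the $\Gamma_{ij}$ are $2\pi$-periodic $C^1$ functions, and $|\omega_i|$, $\max|\Gamma_{ij}-\Gamma|$ and $\max|\Gamma_{ij}'-\Gamma'|$ are all at most $\delta$. The functions $\Gamma_{ij}$ and $\Gamma_{ji}$ may differ. The *ideal network* has $\delta=0$. A configuration is *phase-locked* if all right-hand sides in (1) are equal.

**Definition 1 (Dispersive coupling).** $\Gamma$ is *dispersive* if there are $\alpha,\gamma_0>0$ such that $|\Gamma(x)+\Gamma(-x)|\ge\alpha x^2$ for $|x|\le\gamma_0$.

For smooth $\Gamma$ this is the generic condition $\Gamma''(0)\ne0$. The basic example is
$$\Gamma_\beta(x)=\sin x-\beta(1-\cos x),\qquad\beta\neq0,$$
which is the Kuramoto–Sakaguchi coupling with lag $\arctan\beta$, up to normalization.

### B. Stored Patterns and Recall

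A *pattern* is a phase configuration $\xi$ whose *steps* $\psi_{ij}\equiv\xi_j-\xi_i \pmod{2\pi}$ lie in $(-\pi,\pi)$ on every edge. The *synchronized pattern* has $\psi=0$. For $u\in\mathbb R^V$ write $\|\nabla u\|=\max_{i\sim j}|u_j-u_i|$. A *$\gamma$-copy* of $\xi$ is a configuration $\xi+u$ with $\|\nabla u\|\le\gamma$. It has the same winding numbers as $\xi$ whenever $\max|\psi_{ij}|+\gamma<\pi$.

**Definition 2 (Recall).** A realization *recalls $\xi$ with radius $\rho$ and accuracy $\gamma$* if it has a phase-locked $\gamma$-copy of $\xi$ that, up to a common rotation, is locally exponentially stable and attracts every initial condition with $\max_i|\theta_i(0)-\xi_i|<\rho$.

Cues are measured from the designed pattern, so the user need not know the mismatch. In the opposite direction, frequencies $\omega$ *dislodge $\xi$ at accuracy $\gamma$* if system (1) with $\Gamma_{ij}=\Gamma$ has no phase-locked $\gamma$-copy of $\xi$.

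**Definition 3 (Scalability).** A family $\mathfrak G$ of graphs is *scalable* for $\Gamma$ if the following holds. For all $\gamma>0$ and $0<\rho<\rho_\Gamma$ there is $\delta>0$ such that every realization with mismatch $\delta$, on every $G\in\mathfrak G$, recalls every pattern with $\max|\psi_{ij}|\le\delta$ with radius $\rho$ and accuracy $\gamma$.

### C. Network Topologies

The *honeycomb* of [2] has $m$ cycles of length $n_c\ge5$. Cycle $p$ visits the nodes $(p-1)(n_c-1)+1,\dots,p(n_c-1)+1$ in order, so its last node is the first node of cycle $p+1$. Its memories have the constant step $2\pi k_p/n_c$ around cycle $p$, where $k_p$ is an integer with $|k_p|<n_c/4$. Their number and guaranteed basin radius are
$$N_{\rm eq}=q^m,\quad q=2\lceil n_c/4\rceil-1,\qquad\rho_*=\frac\pi2-\psi_{\max},\quad\psi_{\max}=\frac{\pi(q-1)}{n_c}.$$

For a node $o$ of a general graph, let $B(o,R)$ be the ball of radius $R$ around $o$. The effective conductance from $o$ to the outside of this ball is
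$$\operatorname{cap}_R(G,o)=\min\Big\{\sum_{\{i,j\}\in E}(\phi_i-\phi_j)^2:\ 0\le\phi\le1,\ \phi_o=1,\ \phi=0\text{ outside }B(o,R)\Big\}.$$
Simple random walk on an infinite graph is recurrent exactly when $\operatorname{cap}_R\to0$ [13, Ch. 2].

**Definition 4 (Uniform recurrence).** $\mathfrak G$ is *uniformly recurrent* if $\sup_{G\in\mathfrak G,\,o}\operatorname{cap}_R(G,o)\to0$ as $R\to\infty$.

If all balls have $O(R^2)$ nodes, a logarithmic test function gives $\operatorname{cap}_R=O(1/\log R)$. Hence the family of all honeycombs is uniformly recurrent, and so is the family of all connected subgraphs of $\mathbb Z^2$. Complete binary trees and cubes in $\mathbb Z^3$ are not.

## III. Main Results

### A. No Sparse Kuramoto Network Is Scalable

The *edge expansion* of $G$ is the minimum of $|\partial S|/|S|$ over node sets with $0<|S|\le n/2$, where $\partial S$ is the set of edges leaving $S$.

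**Theorem III.1 (Obstruction for every wiring).** *Let $G_1,G_2,\dots$ have degrees at most $D$ and numbers of nodes tending to infinity, and let $\xi^k$ be a pattern on $G_k$. Assume one of the following.*

*(i) $\Gamma$ is odd, each $\xi^k$ is an equilibrium of the ideal network, and $\Gamma'(\psi_{ij})\ge c_0$ on all edges, with $c_0>0$ independent of $k$.*

*(ii) Each $\xi^k$ is synchronized, and the edge expansions are bounded away from zero.*

*Then there is $\gamma>0$ such that, for every $\delta>0$, infinitely many $\xi^k$ are dislodged at accuracy $\gamma$ by frequencies with $\max|\omega_i|\le\delta$.*

Applied to the synchronized pattern, part (i) shows that no infinite bounded-degree family is scalable for the Kuramoto model. It also applies to every other equilibrium whose steps stay a fixed distance below $\pi/2$.

Two mechanisms are involved. A graph with a small cut cannot carry the mismatch across it, and locking is lost altogether. On an expander, random walks started at adjacent nodes remain distinguishable for a long time, so many tiny frequency errors can add up across one edge. In this second case we prove a fixed distortion $\gamma$ that depends on the family. We do not prove in general that locking is lost.

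### B. A Recurrence Criterion for Dispersive Coupling

Let $\mathfrak G^{(2)}$ consist of all graphs obtained by taking disjoint copies of two members of $\mathfrak G$, possibly the same one, and adding one edge between them.

**Theorem III.2 (Scalability and recurrence).** *Let $\Gamma$ be dispersive, and let $\mathfrak G$ have degrees at most $D$.*

*(i) If $\mathfrak G$ is uniformly recurrent, it is scalable.*

*(ii) If the members of $\mathfrak G$ are planar, then $\mathfrak G$ is scalable if and only if it is uniformly recurrent.*

*(iii) Planar or not, $\mathfrak G^{(2)}$ is scalable if and only if $\mathfrak G$ is uniformly recurrent.*

*(iv) Suppose that $\mathfrak G$ is not uniformly recurrent, and fix any $\gamma\in(0,\pi/2)$. There is $\beta_0>0$ such that, for $\Gamma=\Gamma_\beta$ with $|\beta|\le\beta_0$, arbitrarily small frequencies dislodge the synchronized pattern at accuracy $\gamma$ on some member of $\mathfrak G^{(2)}$. If the members of $\mathfrak G$ are planar, this also happens on some member of $\mathfrak G$.*

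Part (iv) shows that the criterion does not come from demanding high accuracy. For small lags, the failure pushes a phase step beyond any prescribed level below $\pi/2$.

Part (i) yields exponential capacity in genuinely two-dimensional layouts. Fix $\gamma<\pi/2$ and $\rho<\rho_\Gamma$. One tolerance $\delta\le1$ then serves all connected subgraphs of $\mathbb Z^2$. Take such a subgraph with $b$ independent cycles and dilate it by an integer $L\ge2\pi/\delta$. Set the phase to zero on a dilated spanning tree, and let it advance uniformly by $0$ or $\pm2\pi$ along each of the $b$ remaining paths. This gives $3^b$ patterns with different winding numbers, and every realization recalls all of them. For a large square grid, $b\sim n/(2L)$.

By contrast, binary trees are not scalable. Neither are pairs of three-dimensional cubes joined by one wire.

### C. The Honeycomb with a Phase Lag

Theorem III.2 requires small steps, and hence long cycles. The next result covers the short cycles used in [2], including pentagons.

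**Theorem III.3 (Tolerance of the honeycomb).** *Fix $n_c\ge5$ and take $\Gamma=\Gamma_\beta$.*

*(i) For all $\eta\in(0,1)$, $\gamma>0$ and $0<\rho<\rho_*$ there are an integer $\ell$ and a constant $c>0$ with the following property. For every multiple $m$ of $\ell$, there is a set of at least $N_{\rm eq}^{1-\eta}$ honeycomb memories, all of which are recalled with radius $\rho$ and accuracy $\gamma$ by every realization with $0<|\beta|\le c$ and mismatch $c|\beta|$.*

*(ii) For all $\beta\in\mathbb R$, $m\ge1$ and $\delta>4|\beta|+1/m$, some frequencies with $\max|\omega_i|\le\delta$ leave the honeycomb with no phase-locked configuration.*

For small $\beta\neq0$ and $m\ge1/|\beta|$, the tolerance is therefore of exact order $|\beta|$. At $\beta=0$ it is at most $1/m$.

## IV. Application to Charge-Density-Wave Oscillators

In the two-state model of [2], [14], the voltage $V$ relaxes exponentially toward $V_{\rm ch}$, with time constant $\tau_1=R_{\rm ch}C$, until it reaches an upper threshold. It then relaxes toward $V_{\rm dis}$, with time constant $\tau_2=R_{\rm dis}C$, until it reaches a lower threshold. The device oscillates when both thresholds lie strictly between $V_{\rm dis}$ and $V_{\rm ch}$. Let $T_1,T_2$ be the durations of the two branches and let $T=T_1+T_2$.

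Measure phase in units of time, which only rescales $\Gamma$. The phase response to a voltage impulse is $1/\dot V$, so averaged resistive coupling gives
$$\Gamma(x)=\frac1T\int_0^T\frac{V(t+x)-V(t)}{\dot V(t)}\,dt.\tag{2}$$
The integral printed in [2] corresponds to $-\Gamma(-x)$. That reflection does not affect the following statement.

**Proposition IV.1 (CDW coupling is dispersive).** *Whenever the device oscillates, the function (2) satisfies the standing assumptions and is dispersive.*

*Proof.* We have $\Gamma(0)=0$ and $\Gamma'(x)=T^{-1}\int_0^T\dot V(t+x)/\dot V(t)\,dt$. Thus $\Gamma'(0)=1$. The function $\Gamma'$ is Lipschitz because $\dot V$ has bounded variation and $1/\dot V$ is bounded.

Let $r_1,r_2>0$ be the factors by which $|\dot V|$ jumps at the two switches, and set $\sigma=T_1/\tau_1+T_2/\tau_2$. Periodicity gives $r_1r_2=e^\sigma$. For small $x>0$, the integrand of $\Gamma'(x)$ equals $e^{-x/\tau_k}$ on branch $k$, except during a time $x$ before each switch, where it is $-r_k+O(x)$. The integrand of $\Gamma'(-x)$ equals $e^{x/\tau_k}$, except during a time $x$ after each switch, where it is $-1/r_k+O(x)$. Subtracting and integrating gives
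$$\Gamma(x)+\Gamma(-x)=-\frac{x^2}{2T}\Big[2\sigma+(r_1+r_2)(1-e^{-\sigma})\Big]+O(|x|^3).$$
The bracket is positive. ∎

Theorem III.2 therefore applies to every CDW phase model of this form. In particular, honeycombs with sufficiently long cycles recall at least $3^m$ patterns under a mismatch independent of $m$. By Theorem III.1, the sinusoidal approximation discards the feature that makes this possible.

## V. Conclusion

No bounded-degree wiring makes odd coupling scalable. For dispersive coupling, uniform recurrence decides the question for planar networks and for networks joined by a wire. A small lag gives the honeycomb a size-independent tolerance of optimal order.

Our results have several limits. They concern phase models with static mismatch, and we do not control the averaging error of the full circuit uniformly in $n$. We do not claim a size-independent convergence rate or the absence of other attractors. The tolerance obtained in Theorem III.2(i) can be very small. We also leave open a classification of all nonplanar families, and whether every $\gamma<\pi/2$ can be used in Theorem III.1 for the sine on arbitrary expanders.

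## Appendix

### A. Recall and Comparison

With $\theta=\xi+u$, system (1) becomes
$$\dot u_i=f_i(u):=\omega_i+\sum_{j\sim i}\Gamma_{ij}(\psi_{ij}+u_j-u_i).$$
The first lemma extends the infinity-norm argument of [2] to a moving reference trajectory. Its stability assertion is classical [15].

**Lemma A.1 (Recall).** *Let $0<\gamma<\gamma'$ and $\rho,\kappa>0$. Let $J$ be a closed interval and $u^0\in\mathbb R^V$. Assume:*

*(a) $\int_0^1\Gamma_{ij}'(\psi_{ij}+y+tz)\,dt\ge\kappa$ on every directed edge, for $|y|\le\gamma'$ and $|z|\le2\rho$;*

*(b) $\|\nabla u^0\|\le\gamma$, and $f_i(u^0)\in J$ for all $i$;*

*(c) if $\|\nabla u\|\le\gamma'$ and $f_i(u)\in J$ for all $i$, then $\|\nabla u\|\le\gamma$.*

*Then there is a phase-locked $\gamma$-copy of $\xi$ that, up to rotation, is locally exponentially stable and attracts every $u(0)$ with $\|u(0)-u^0\|_\infty<\rho$.*

*Proof.* Consider a linear system $\dot v_i=\sum_{j\sim i}a_{ij}(t)(v_j-v_i)$ with continuous bounded coefficients $a_{ij}\ge\kappa$. Its transition matrices are stochastic. Over a unit time their entries are bounded below, because $G$ is connected. Hence $\max v$ does not increase, $\min v$ does not decrease, and $v$ converges exponentially to a constant vector.

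Let $u(t)$ start at $u^0$. While $\|\nabla u\|\le\gamma'$, the velocity $v=f(u)$ solves such a system, by (a) with $z=0$. Its entries therefore stay in $J$, and (c) gives $\|\nabla u\|\le\gamma<\gamma'$. By continuity this holds for all time.

It follows that $v\to\Omega\mathbf 1$ exponentially for some $\Omega$. So $u(t)-\Omega t\mathbf 1$ converges to a vector $u^*$ with $f(u^*)=\Omega\mathbf 1$ and $\|\nabla u^*\|\le\gamma$. The linearization at $u^*$ has the same form, which gives exponential stability.

Let $\tilde u$ be another solution with $\|\tilde u(0)-u^0\|_\infty<\rho$. By (a), $v=\tilde u-u$ solves such a system while $\|v\|_\infty\le\rho$. Thus $\|v\|_\infty$ never grows, and $v$ converges to a constant vector. ∎

**Lemma A.2 (Comparison).** *On a finite connected graph, let*
$$N_i(u)=\sum_{j\sim i}g_{ij}(u_j-u_i)-s(u_i-p_i),$$
*where $s\ge0$, $p\in\mathbb R^V$, and the $g_{ij}$ are continuous and strictly increasing on an interval $I$. Call $u$ admissible if all its edge differences lie in $I$.*

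*(i) If $s=0$, the vectors $u,u'$ are admissible, and $N(u)-N(u')$ is constant, then $u-u'$ is constant.*

*(ii) If $u^-\le u^+$ and all vectors between them are admissible, then some $u$ between them satisfies*
$$\min\{0,N_i(u^-)\}\le N_i(u)\le\max\{0,N_i(u^+)\}\quad\text{for all }i.$$

*Proof.* (i) Evaluating at a maximum and at a minimum of $u-u'$ shows that the constant is zero. Every neighbor of a maximum is then a maximum.

(ii) By Brouwer's theorem, the map that projects $u+N(u)$ onto the box $[u^-,u^+]$ has a fixed point $u$. If $N_i(u)>0$, then $u_i=u_i^+$, and monotonicity gives $N_i(u)\le N_i(u^+)$. The lower bound is symmetric. ∎

### B. Proof of Theorem III.1

Let $\xi$ be an equilibrium of the ideal network with $c_{ij}:=\Gamma'(\psi_{ij})\ge c_0>0$. Put $(Lh)_i=\sum_{j\sim i}c_{ij}(h_j-h_i)$. Choose $K\ge1$ so that $\Gamma'$ is $2Kc_0$-Lipschitz.

**Lemma A.3 (Almost harmonic functions dislodge patterns).** *Suppose that $h:V\to[0,1]$ satisfies $\|Lh\|_\infty\le\delta$, and that $h_a-h_b\ge\tau>0$ on some edge. Then frequencies with $\max|\omega_i|\le\delta$ dislodge $\xi$ at accuracy $\tau^2/(64K)$.*

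*Proof.* Use Lemma A.2 with $s=0$ and $g_{ij}(y)=\Gamma(\psi_{ij}+y)-\Gamma(\psi_{ij})$. These functions are strictly increasing for $|y|\le1/(4K)$, and $|g_{ij}(y)-c_{ij}y|\le Kc_{ij}y^2$. Set
$$t=\frac{\tau}{16K},\qquad u^\pm=th\pm4Kt^2(1-h^2),\qquad Q_i=\sum_{j\sim i}c_{ij}(h_j-h_i)^2.$$
We have $L(h^2)=2h\,Lh+Q$ and $|u_j^\pm-u_i^\pm|\le\frac32t|h_j-h_i|$. Therefore
$$N(u^-)\ge t(1+8Kth)\,Lh+4Kt^2Q-\tfrac94Kt^2Q\ge-2t\delta.$$
In the same way, $N(u^+)\le2t\delta$.

Every $u$ between $u^-$ and $u^+$ is within $t\tau/4$ of $th$. It thus satisfies $\|\nabla u\|\le2t\le1/(4K)$ and $u_a-u_b\ge\tau^2/(32K)$. Lemma A.2(ii) gives such a $u$ with $\|N(u)\|_\infty\le\delta$.

For $\omega=-N(u)$, the configuration $\xi+u$ is phase-locked. By Lemma A.2(i), it is the only phase-locked $1/(4K)$-copy up to rotation. ∎

Now assume $c_{ij}=c_{ji}$. The matrix $P=I+L/(2D\Lambda)$ is symmetric and stochastic, with eigenvalues in $[0,1]$. For $0<s<1$ let $R_s=\sum_{t\ge0}s(1-s)^tP^t$. If $p:V\to[0,1]$ and $h=R_sp$, then $Ph-h=s(Ph-p)$. Hence
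$$0\le h\le1,\qquad\|Lh\|_\infty\le2D\Lambda s.\tag{3}$$

The next lemma uses the entropy method for the Liouville property [16], which Salez [17] applied to finite expanders.

**Lemma A.4 (Expanders carry almost harmonic functions).** *Suppose that $c_{ij}=c_{ji}\in[c_0,\Lambda]$ and that the edge expansion is at least $e_0>0$. There is $\tau>0$, depending only on $c_0,\Lambda,D,e_0$, such that for every $\delta>0$ and all sufficiently large $n$ a function $h$ as in Lemma A.3 exists.*

*Proof.* By Cheeger's inequality, the spectral gap of $P$ is at least some $\lambda>0$ depending only on these constants. So $P^t(x,z)\le1/n+e^{-\lambda t}$.

Let $\mu_x=R_s(x,\cdot)$, and let $\bar H$ be the average over $x$ of the entropy $H(\mu_x)$. Concavity of entropy and Fatou's lemma give, for fixed $s$,
$$\liminf_{n\to\infty}\bar H\ge\sum_{t\ge0}s(1-s)^t\lambda t=\frac{\lambda(1-s)}s.\tag{4}$$

Let $\tau_s$ be the largest total variation distance between $\mu_x$ and $\mu_y$ over edges $\{x,y\}$. Fix $x$, draw $Y$ from $P(x,\cdot)$, and draw $Z$ from $\mu_Y$. The pointwise minimum of $\mu_x$ and the measures $\mu_y$, $y\sim x$, has mass at least $1-D\tau_s$. We can therefore generate $Z$ using a coin, independent of $Y$, that with probability at least $1-D\tau_s$ makes $Z$ independent of $Y$. Since $Y$ takes at most $D+1$ values, conditioning on the coin bounds the mutual information:
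$$H(Z)-\sum_yP(x,y)H(\mu_y)=I(Y;Z)\le D\tau_s\log(D+1).$$

The measure $\mu_x$ is a mixture of a point mass, with weight $s$, and the law of $Z$. So $H(\mu_x)\le H_2(s)+(1-s)H(Z)$, where $H_2$ is the binary entropy. Averaging over $x$, and using that $P$ is doubly stochastic, gives
$$s\bar H\le H_2(s)+D\tau_s\log(D+1).$$

Choose $s$ so small that $2D\Lambda s\le\delta$ and $\lambda(1-s)-H_2(s)>\lambda/2$. By (4), for large $n$,
$$\tau_s\ge\tau:=\frac{\lambda}{2D\log(D+1)}.$$
There are then an edge $\{a,b\}$ and a set $S$ with $\mu_a(S)-\mu_b(S)\ge\tau$. Take $h=R_s\mathbf 1_S$ and use (3). ∎

*Proof of Theorem III.1.* The weights $c_{ij}$ are symmetric in both cases. In (i) this is because $\Gamma'$ is even, and in (ii) they all equal $\Gamma'(0)$. If the edge expansions are bounded away from zero, Lemmas A.3 and A.4 give the result.

Otherwise we are in case (i), and along a subsequence there are sets with $|S|\le n/2$ and $|\partial S|/|S|\to0$. We use the cut argument of [4]. Take $\omega_i=\delta$ on $S$ and $\omega_i=-\delta$ elsewhere. Average the locking equations over $S$ and over its complement. Internal edges cancel because $\Gamma$ is odd, so any locked state requires $\delta\le\max|\Gamma|\cdot|\partial S|/|S|$. This fails far along the subsequence. ∎

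### C. Proof of Theorem III.2

The following estimate adapts the test-function method for Liouville theorems, as in [18].

**Lemma A.5 (Capacity bounds the phase steps).** *Let $\Gamma$ be dispersive. Suppose that $x_{ij}=-x_{ji}$, $|x_{ij}|\le\gamma_0$, and $|\sum_{j\sim i}\Gamma(x_{ij})|\le\varepsilon$ for all $i$. Then, for every edge $\{o,j\}$ and every $R$,*
$$x_{oj}^2\le\frac{4\varepsilon}{\alpha}|B(o,R)|+\frac{8\Lambda^2}{\alpha^2}\operatorname{cap}_R(G,o).\tag{5}$$

*Proof.* Let $\phi$ attain $\operatorname{cap}_R(G,o)$, and set $X=\sum_E(\phi_i^2+\phi_j^2)x_{ij}^2$. Grouping terms by edges gives
$$\sum_i\phi_i^2\sum_{j\sim i}\Gamma(x_{ij})=\sum_E(\phi_i^2+\phi_j^2)\frac{\Gamma(x_{ij})+\Gamma(-x_{ij})}2+\sum_E(\phi_i^2-\phi_j^2)\frac{\Gamma(x_{ij})-\Gamma(-x_{ij})}2.$$
By continuity, $\Gamma(x)+\Gamma(-x)$ has one sign for $0<|x|\le\gamma_0$. The first sum on the right therefore has modulus at least $\alpha X/2$. By Cauchy–Schwarz, the second has modulus at most
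$$\Lambda\sqrt{2X\operatorname{cap}_R}\le\frac{\alpha X}4+\frac{2\Lambda^2}\alpha\operatorname{cap}_R.$$
The left side has modulus at most $\varepsilon|B(o,R)|$. Since $x_{oj}^2\le X$, inequality (5) follows. ∎

*Proof of (i).* Fix $\rho<\rho_\Gamma$. The continuous function $\int_0^1\Gamma'(y+tz)\,dt$ is positive for $y=0$ and $|z|\le2\rho$. Hence there are $\kappa>0$ and $\gamma'\in(0,\gamma_0/2]$ such that it is at least $2\kappa$ for $|y|\le2\gamma'$ and $|z|\le2\rho$. We may assume $\gamma<\gamma'$. Take $\delta\le\min\{\kappa,\gamma/2\}$, so that Lemma A.1(a) holds.

Condition (b) holds with $u^0=0$ and $J=[-C\delta,C\delta]$, where $C=1+D(\Lambda+1)$.

If $u$ satisfies the hypotheses of (c), Lemma A.5 applies to $x_{ij}=\psi_{ij}+u_j-u_i$ with $\varepsilon=(C+D+1)\delta$. Note that $|B(o,R)|\le(D+1)^R$. By uniform recurrence we can choose first $R$ and then $\delta$, both independently of $G$, so that the right side of (5) is at most $\gamma^2/4$. Then $\|\nabla u\|\le\gamma/2+\delta\le\gamma$, which proves (c). ∎

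*Proof of (ii) and (iii).* We first show that $\mathfrak G^{(2)}$ is uniformly recurrent when $\mathfrak G$ is. Let the added edge be $\{a,b\}$, with $o$ on the side of $a$. Let $\phi^o,\phi^a,\phi^b$ be optimal functions at radius $R$ in the original graphs. If $a\notin B(o,R)$, use $\phi^o$. Otherwise use $\max\{\phi^o,\phi^a\}$ on one side and $\phi^b$ on the other. This bounds $\operatorname{cap}_{2R+1}$ of the joined graph by $3\sup\operatorname{cap}_R$. Part (i) now gives both "if" statements.

Suppose that $\mathfrak G$ is not uniformly recurrent. Since $\operatorname{cap}_R$ is nonincreasing in $R$, there are rooted members $(G_k,o_k)$ with $\operatorname{cap}_k$ bounded away from zero. Degrees are bounded, so after passing to a subsequence their balls of radius $k$ agree with those of one infinite rooted graph $(G_\infty,o)$. This graph is transient.

If the $G_k$ are planar, so is $G_\infty$, because a countable graph whose finite subgraphs are planar is planar. Benjamini and Schramm [19] proved that *every transient, connected, planar graph of bounded degree has a nonconstant bounded harmonic function of finite energy* $\sum_E(h_i-h_j)^2$.

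For (iii), replace each $G_k$, and also $G_\infty$, by two copies joined at their roots. In one copy of $G_\infty$, let $\pi_i$ be the probability that random walk from $i$ ever hits the root. This function is harmonic off the root and has finite energy. By transience, $\chi=\sum_{j\sim o}(1-\pi_j)>0$. The function equal to $\pm[1+2(1-\pi_i)/\chi]$ on the two copies is then harmonic, bounded, nonconstant and of finite energy.

In both cases, after rescaling, we have a finite-energy harmonic function $h^\infty$ on $G_\infty$ with values in $[0,1]$. It satisfies $h^\infty_a-h^\infty_b=2\tau>0$ on some edge $\{a,b\}$.

On $G_k$, let $p=h^\infty$ on $B(o_k,k)$ and $p=0$ elsewhere. Set $h=R_sp$, using the weights $c_{ij}=\Gamma'(0)$. For each fixed $t$ and large $k$, the function $P^tp$ agrees with $h^\infty$ at $a$ and $b$. So $h_a-h_b\ge\tau$ for fixed $s$ and large $k$.

By (3) and Lemma A.3, frequencies of size $2D\Lambda s$ dislodge the synchronized pattern at an accuracy independent of $s$. Here $D$ bounds the degrees of the graphs under consideration. Since $s$ is arbitrary, the family is not scalable. ∎

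*Proof of (iv).* Keep $G_k$, $G_\infty$ and $h=h^\infty$ as above. Let $a_0=\cos\gamma$. Let $\varphi$ equal the sine on $[-\gamma,\gamma]$ and continue with slope $a_0$ outside. Then $r(x)=\varphi(x)-a_0x$ satisfies $|r(x)|\le\min\{|x|,1\}$.

For $|\beta|<a_0$, the function $g(x)=\varphi(x)-\beta(1-\cos x)$ is strictly increasing on $\mathbb R$, has $g'\le2$, and equals $\Gamma_\beta$ on $[-\gamma,\gamma]$. Write $N_i(u)=\sum_{j\sim i}g(u_j-u_i)$.

Let $M>0$. Apply Lemma A.2(ii) on $B(o,k)$, with obstacles $0$ and $M$ on $B(o,k-2)$ and both obstacles equal to $Mh$ elsewhere. This gives $u:G_\infty\to[0,M]$ with $N(u)=0$ on $B(o,k-2)$ and $u=Mh$ outside that ball.

Put $w=u-Mh$. Orient the edges, and let $\nabla$ denote edge differences. Expanding $\sum_iw_iN_i(u)=0$ and using $|w|\le M$ gives
$$\sum_E\varphi(\nabla u)\nabla w\le|\beta|M\|\nabla u\|_2^2.$$
Harmonicity gives $\sum_E\nabla h\,\nabla w=0$. Hence
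$$a_0\|\nabla w\|_2^2\le\sum_E\big[\varphi(\nabla u)-\varphi(M\nabla h)\big]\nabla w\le|\beta|M\|\nabla u\|_2^2+\|r(M\nabla h)\|_2\|\nabla w\|_2.$$
By dominated convergence, $\|r(M\nabla h)\|_2=o(M)$ as $M\to\infty$. Also $\|\nabla u\|_2^2\le2M^2\|\nabla h\|_2^2+2\|\nabla w\|_2^2$. For $|\beta|\le M^{-3}$ we conclude that $\|\nabla w\|_2=o(M)$, uniformly in $k$ and $\beta$. Fix $M$ so large that $u_a-u_b\ge M\tau\ge\gamma+1$ and $\beta_0:=M^{-3}<a_0$.

On $G_k$, let $p=u$ on $B(o_k,k)$ and $p=0$ elsewhere. For $s>0$, Lemma A.2(ii) with obstacles $0$ and $M$ gives $v$ with $N(v)=s(v-p)$. In particular $\|N(v)\|_\infty\le sM$.

On $B(o_k,k-2)$, the difference $z=v-p$ satisfies $sz_i=\sum_{j\sim i}a_{ij}(z_j-z_i)$ with secant slopes $0<a_{ij}\le2$. Thus
$$|z_i|\le\frac{2D}{2D+s}\max_{j\sim i}|z_j|.$$
Since $|z|\le M$, iteration shows that $z_a,z_b\to0$ as $k\to\infty$. So $v_a-v_b>\gamma$ for large $k$.

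Take $\omega=-N(v)$. A phase-locked $\gamma$-copy of the synchronized pattern for $\Gamma_\beta$ would also be locked for $g$. By Lemma A.2(i) it would equal $v$ up to a constant, which is impossible. Finally, $sM$ can be made arbitrarily small. ∎

### D. Proof of Theorem III.3

*Proof of (i).* The set of memories constructed below is invariant under $(k_p)\mapsto(-k_p)$. Replacing $\theta$ by $-\theta$ if necessary, we may assume $\beta>0$.

Choose $\rho'\in(\rho,\rho_*)$ and $\gamma'>0$ with $\psi_{\max}+\gamma'+\rho'<\pi/2$. We may assume $\gamma<\gamma'$. We have
$$\frac{\sin(x+z)-\sin x}{z}=\cos\Big(x+\frac z2\Big)\frac{\sin(z/2)}{z/2}.$$
So Lemma A.1(a) holds with radius $\rho'$ when $\beta$ and the mismatch $\delta\le\beta$ are small. Below, $C$, $c'$ and the constants in $O(\cdot)$ depend on $n_c,\ell,\gamma'$, but not on $m,\beta,\delta$.

*Step 1: choice of memories.* Let $\ell$ be a multiple of $q$. Consider the words $(k_1,\dots,k_\ell)$ in which all $q$ values occur equally often. There are at least $q^\ell/(\ell+1)^q$ of them. The cycle energies $E_p^*=n_c(1-\cos(2\pi k_p/n_c))$ have the same mean $\bar E$ in each such word. Set $\nu=2\bar E/(n_c-1)$.

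On the honeycomb with $\ell$ cycles that carries such a word, solve
$$\sum_{j\sim i}\cos\psi_{ij}\,(v_j-v_i)=\sum_{j\sim i}(1-\cos\psi_{ij})-\nu w_i,\tag{6}$$
where $w_i=1/2$ at the first and last nodes and $w_i=1$ elsewhere. A solution exists because the weights are positive and the right side sums to zero. Call $v_{\rm last}-v_{\rm first}$ the *drop* of the word.

Reversing the numbering of the nodes is a graph automorphism, so reversing a word negates its drop. At least half the words therefore have a nonnegative drop, and at least half have a nonpositive drop.

Concatenate $m/\ell$ words. Choose a nonpositive drop when the sum of the previous drops is positive, and a nonnegative drop otherwise. The number of resulting memories is at least
$$\left(\frac{q^\ell}{2(\ell+1)^q}\right)^{m/\ell},$$
which is at least $N_{\rm eq}^{1-\eta}$ if $\ell$ is large.

For each of these memories the sums of drops are bounded. The solutions of (6) thus glue to a solution $v$ on the whole chain with $\|v\|_\infty\le C$. The partial sums of $E_p^*-\bar E$ are bounded as well.

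Put $u^0=\beta v$. Since $\sum_{j\sim i}\sin\psi_{ij}=0$, Taylor expansion gives $f_i(u^0)=-\beta\nu w_i+O(\beta^2+\delta)$. Therefore, for small $\beta$, Lemma A.1(b) holds with
$$J=[-\beta\nu-\varepsilon,\ C\beta],\qquad\varepsilon=C(\beta^2+\delta).$$
Also, every cue within $\rho$ of $\xi$ is within $\rho'$ of $\xi+u^0$. It remains to verify (c).

*Step 2: currents and steps.* Let $u$ satisfy the hypotheses of (c), and put $x_{ij}=\psi_{ij}+u_j-u_i$. Then
$$\sum_{j\sim i}\Gamma_\beta(x_{ij})\ge-\beta\nu-C\varepsilon,\qquad\sum_{j\sim i}\sin x_{ij}=O(\beta).\tag{7}$$
Let $Y_p$ be the largest $|u_j-u_i|$ over the edges of cycle $p$, and let $E_p=\sum(1-\cos x_{ij})$ over these edges. The differences of $u$ sum to zero around the cycle, so strict convexity gives
$$E_p-E_p^*\ge c'Y_p^2.\tag{8}$$

Let $J_p$ and $b_p$ be the sums of $\sin x_{ij}$ and of $1-\cos x_{ij}$ over the two edges of cycle $p$ whose endpoint $j$ is its last node. Set $J_0=b_0=0$. We claim that
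$$|J_p|\le2Y_p,\qquad Y_p\le C(|J_p|+\beta).\tag{9}$$
The first inequality holds because $J_p=0$ when $u=0$.

For the second, orient the cycle and consider $d_e=\sin x_e-\sin\psi_e$ on its edges. By (7), consecutive values differ by $O(\beta)$ at each node other than the first and the last. At the last node they differ by $J_p$. So all the $d_e$ lie within $|J_p|+C\beta$ of each other. They have the signs of the differences of $u$, which sum to zero. Hence each $|d_e|\le|J_p|+C\beta$, and (9) follows because $\cos(\psi_{\max}+\gamma')>0$.

*Step 3: a bound independent of $m$.* Sum (7) over all nodes of cycle $p$ except its last. This gives $J_p-J_{p-1}=O(\beta)$ and
$$(J_p+\beta b_p)-(J_{p-1}+\beta b_{p-1})-2\beta E_p\ge-2\beta\bar E-C\varepsilon.$$
Define
$$I_p=J_p+\beta b_p-2\beta\sum_{l\le p}(E_l^*-\bar E)=J_p+O(\beta).$$
Then $I_0=0$, and (7) at the final node gives $I_m=O(\beta)$. By (8),
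$$I_p-I_{p-1}\ge2c'\beta Y_p^2-C\varepsilon.$$
Whenever $I_p\le I_{p-1}$, we thus have $Y_p\le C\sqrt{\varepsilon/\beta}$. By (9), both $|I_p|$ and $|I_{p-1}|$ are then at most $C(\sqrt{\varepsilon/\beta}+\beta)$.

The maximum of the sequence $I$ occurs at $m$ or just before a nonincreasing step. Its minimum occurs at $0$ or just after one. The same bound therefore holds for every $|I_p|$, and (9) gives
$$\|\nabla u\|\le C\Big(\sqrt{\beta+\delta/\beta}+\beta\Big).$$
For $\beta\le c$ and $\delta\le c\beta$ with $c$ small, this is at most $\gamma$. Lemma A.1 completes the proof. ∎

*Proof of (ii).* Set $\omega_i=\delta$ on the first $\lfloor n/2\rfloor\ge2m$ nodes and $\omega_i=-\delta$ on the rest. At most two edges join the two parts. Average the locking equations over each part. Each average of the sine terms has modulus at most $1/m$. Since degrees are at most four, each average of $\sum_{j\sim i}(1-\cos(\theta_j-\theta_i))$ lies in $[0,8]$. Equating the two averages gives $2\delta\le2/m+8|\beta|$, contrary to the assumption. ∎
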